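\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Peaking of Signum Flocking Observers in\\ Misaligned Coordinate Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A formation can estimate its flocking velocity with a distributed observer that applies the signum function to each component of a consensus error. If all $n$ agents take components along the same fixed axes, the peak error and the settling time are bounded independently of $n$. We determine what is lost when each agent's axes may vary in time within an angle $\delta\le\pi/4$ of the common ones. Let $\Lambda=\ln n/\ln(1/\delta)$. For a constant flocking velocity and connected undirected graphs, the worst-case error amplification is $e^{\Theta(\delta\Lambda)}$ and the worst-case normalized settling time is $(1+\Lambda)e^{\Theta(\delta\Lambda)}$, both up to constant factors. The lower bounds hold on minimally rigid graphs of degree at most four. Thus every fixed $\delta>0$ permits polynomial growth, and the peak stays bounded exactly when $\delta=O(\ln\ln n/\ln n)$. We also construct formations and initial states for which a unicycle flocking controller, run in body frames with zero commanded velocity, produces polynomial peaking in closed loop.
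\end{abstract}

\section{Introduction}

Distance-based formation control is attractive largely because it does not require the agents to share a coordinate frame \cite{Anderson,Krick}. When the formation must also flock and few agents know the desired velocity, the shape controller is combined with a distributed observer. The transient of this observer enters the velocity commands directly. For a large formation, it is therefore important to know whether small estimation errors can be amplified before they vanish. This is the concern that motivates string stability \cite{Swaroop}.

Variable structure observers are a common choice because they track exactly with a bounded update rate \cite{CRM,CaoRen}. For scalar states, they obey a maximum principle, which gives settling times independent of the network size \cite{Cortes,CRM}. In \cite{Wei}, two vector versions were compared, and the componentwise signum was shown to leave cubes invariant. Other analyses rely on Lyapunov functions built from the graph matrices; see \cite{Vu} and, for sliding modes of arbitrary order, \cite{Aldana}. Misaligned frames were studied in \cite{Ahn} for linear consensus, where the issue is whether convergence survives.

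In \cite{KLQ}, Khaledyan, Liu, and de Queiroz used componentwise signum observers for the flocking and target interception of unicycles. Their Remark~3 proposes to evaluate the observer in each vehicle's body frame. The consensus error can indeed be computed in that frame. However, the componentwise signum does not commute with rotations, so the result is a different dynamical system. The Lyapunov argument of \cite{KLQ} still proves that the observer converges, but the maximum principle no longer applies. The bounds given by that argument are polynomial in $n$ and do not improve as the frames approach alignment. This leaves open whether peaking really occurs, and how well the axes must agree to prevent it.

This paper answers both questions. For a constant flocking velocity and time-varying axes within $\delta$ of a common pair, we show that the worst-case amplification is $n^{\Theta(\delta/\ln(1/\delta))}$ up to constant factors, and we obtain the corresponding law for the settling time. The upper bound compares the observer with an aligned copy that is restarted repeatedly. The lower bound is an exact sliding solution, built backward in time. We then give an example in which the headings generated by the controller of \cite{KLQ} cause polynomial peaking. We are not aware of earlier lower bounds of this kind, or of upper bounds that reflect the size of the misalignment.

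\section{Background Material}

We identify the plane with $\mathbb{C}$, denote the imaginary unit by $\iota$, and write $z\cdot z'=\re(\bar z z')$. The norms $\|z\|_1$ and $\|z\|_\infty$ refer to the components $\re z$ and $\im z$.

Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ nodes and neighbor sets $\mathcal{N}_i$. Let $V_0\subset V$ be a nonempty set of \emph{informed} nodes, with indicator $b_i$. For $x\in\mathbb{C}^n$, define
\begin{align*}
(Mx)_i&=\sum_{j\in\mathcal{N}_i}(x_i-x_j)+b_ix_i,\\
2W(x)&=\sum_i x_i\cdot(Mx)_i=\sum_{\{i,j\}\in E}|x_i-x_j|^2+\sum_{i\in V_0}|x_i|^2 .
\end{align*}
The Cauchy--Schwarz inequality along a path from $i$ to $V_0$ gives the first of the following bounds, which implies the second:
\begin{equation}\label{energy}
|x_i|^2\le 2nW(x),\qquad \sum_i|(Mx)_i|\ge\sqrt{2W(x)/n}.
\end{equation}

A graph built from one edge by repeatedly joining a new node to two existing nodes is \emph{minimally rigid}: its generic planar frameworks are infinitesimally rigid and have $2n-3$ edges \cite{Anderson}.

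Let $\sgn z=\sgn(\re z)+\iota\sgn(\im z)$. The signum along axes rotated by $\psi$ is $e^{\iota\psi}\sgn(e^{-\iota\psi}s)$. To describe its set-valued version $U_\psi$, introduce the square $Q_\psi=\{g:\|e^{-\iota\psi}g\|_\infty\le1\}$. Then
\begin{align*}
\Phi_\psi(s)&:=\max_{g\in Q_\psi}g\cdot s=\|e^{-\iota\psi}s\|_1\ge|s|,\\
U_\psi(s)&=\{g\in Q_\psi: g\cdot s=\Phi_\psi(s)\}.
\end{align*}
In particular, $U_\psi(0)=Q_\psi$. For $s\ne0$, the set $U_\psi(s)$ is the convex hull of the vertices of $Q_\psi$ that make an angle of at most $\pi/4$ with $s$. Since $|\cos|+|\sin|$ is $1$-Lipschitz,
\begin{equation}\label{lip}
|\Phi_\psi(s)-\Phi_{\psi'}(s)|\le|\psi-\psi'|\,|s|.
\end{equation}

We will use the maximum principle in the following standard form.

\begin{lemma}\label{maxp}
Let $\xi(t)\in\mathbb{R}^n$ be Lipschitz and let $\mu=\max_i\xi_i$. For almost every $t$ with $\mu(t)>0$, there is a node $i$ with $\dot\mu=\dot\xi_i$ and $(M\xi)_i>0$.
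\end{lemma}
\begin{IEEEproof}
At a time where $\mu$ and $\xi$ are differentiable, every maximizer $i$ has $\dot\xi_i=\dot\mu$, because $\mu-\xi_i\ge0$ vanishes there. By connectivity, some maximizer is informed or has a neighbor that is not a maximizer.
\end{IEEEproof}

\section{System Model}

Agent $i$ is a unicycle with position $p_i\in\mathbb{C}$ and heading $\theta_i$, so that $\dot p_i=v_ie^{\iota\theta_i}$ and $\dot\theta_i=\omega_i$. A desired configuration $p^*$ determines the distances $d_{ij}=|p_i^*-p_j^*|$. The flocking velocity $v_0$ is known only to the informed agents and satisfies $|\dot v_0|\le\gamma_0$. The controller of \cite{KLQ} is
\begin{equation}\label{ctrl}
\begin{split}
u_i&=-k_a\sum_{j\in\mathcal{N}_i}\big(|p_i-p_j|^2-d_{ij}^2\big)(p_i-p_j)+\hat v_i,\\
v_i&=|u_i|\cos\tilde\theta_i,\qquad \omega_i=-c_i\tilde\theta_i+\dot\theta_{id}.
\end{split}
\end{equation}
Here $k_a,c_i>0$, $\theta_{id}=\arg u_i$ with $\arg0=0$, $\tilde\theta_i=\theta_i-\theta_{id}$, and $\hat v_i$ is an estimate of $v_0$.

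Let $x_i=\hat v_i-v_0$ be the estimation error and let $s=Mx$ be the consensus error. The observer of \cite{KLQ}, with the sign of the pinning term used in its stability proof, is $\dot{\hat v}_i=-\alpha\sgn s_i$, where $\alpha>\gamma_0$. If agent $i$ takes the signum along axes at angle $\psi_i(t)$, this becomes
\begin{equation}\label{obs}
\dot{\hat v}_i=-\alpha e^{\iota\psi_i}\sgn(e^{-\iota\psi_i}s_i).
\end{equation}
The body-frame implementation has $\psi_i=\theta_i$, provided the agent compensates its stored estimate for its own rotation. If the axes are instead chosen by a compass, then $\psi_i$ is the compass error. In either case we assume that $s_i$ is exact. Only the axes of the signum differ between agents.

Let $r=\max_i|x_i(0)|>0$. Measuring $x$ in units of $r$ and time in units of $r/\alpha$, we obtain
\begin{equation}\label{incl}
\dot x_i=-g_i-w,\qquad g_i\in U_{\psi_i}(s_i),
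\end{equation}
where $|w(t)|\le\gamma:=\gamma_0/\alpha<1$, and $w=0$ when $v_0$ is constant. For measurable $\psi_i$, Filippov solutions of (\ref{obs}) exist \cite{Filippov} and satisfy (\ref{incl}). Lemma~\ref{basic} below shows that (\ref{incl}) has only one solution from each initial state.

\section{Problem Statement}

We consider two problems.

\textit{Misalignment Problem:} Let $v_0$ be constant. Define $P(n,\delta)$ as the supremum of $|x_i(t)|$ in (\ref{incl}), and $T(n,\delta)$ as the supremum of the time at which $x$ reaches zero. The suprema range over all connected graphs with $n$ nodes, all nonempty $V_0$, all initial states with $\max_i|x_i(0)|\le1$, and all smooth angles with $|\psi_i(t)|\le\delta$. In physical units, the worst peak is $rP$ and the worst settling time is $rT/\alpha$. The objective is to find how $P$ and $T$ depend on $n$ and $\delta$ jointly. Since $Q_\psi$ has period $\pi/2$, we take $\delta\le\pi/4$.

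\textit{Closed-Loop Problem:} Let $\psi_i=\theta_i$, where the headings are generated by (\ref{ctrl}) and cannot be chosen freely. The objective is to decide whether the amplification of the estimation error is bounded independently of $n$.

\section{Observer with Misaligned Axes}

We first collect four estimates. Part (a) is the Lyapunov argument of \cite{CaoRen,KLQ}, part (b) adapts the usual comparison argument for monotone operators \cite{Brezis}, and part (c) is the known aligned case \cite{Cortes,CRM}.

\begin{lemma}\label{basic}
Let $x$ solve (\ref{incl}) with measurable angles.
\begin{enumerate}
\item[(a)] $\frac{d}{dt}W(x)\le-(1-\gamma)\sum_i|s_i|$. For every $t$, the error is zero from time $t+\sqrt{2nW(x(t))}/(1-\gamma)$ onward.
\item[(b)] If $x'$ solves (\ref{incl}) with angles $\psi_i'$ and the same $w$, then
\[
\frac{d}{dt}W(x-x')\le\sum_i|\psi_i-\psi_i'|\,(|s_i|+|s_i'|).
\]
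Hence solutions are unique and, on bounded time intervals, depend continuously on the angles in $L^1$.
\item[(c)] If $\psi_i\equiv0$ for all $i$, then $\max_i\|x_i\|_\infty$ decreases at a rate of at least $1-\gamma$ until it is zero.
\item[(d)] If $|\psi_i|\le\delta\le\pi/4$ for all $i$, then $\max_i\|x_i\|_1$ grows at a rate of at most $2\delta+\sqrt2\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $\dot W=-\sum_i[\Phi_{\psi_i}(s_i)+s_i\cdot w]$, which gives the inequality. By (\ref{energy}), $\sqrt{2nW}$ then decreases at a rate of at least $1-\gamma$ while it is positive.

(b) The derivative equals $-\sum_i(s_i-s_i')\cdot(g_i-g_i')$. By the definition of $U_\psi$, its $i$th term is at most
\[
\Phi_{\psi_i'}(s_i)-\Phi_{\psi_i}(s_i)+\Phi_{\psi_i}(s_i')-\Phi_{\psi_i'}(s_i'),
\]
and (\ref{lip}) applies.

(c) Apply Lemma~\ref{maxp} to $\pm\re x$ and $\pm\im x$.

(d) Let $\nu$ be one of $\pm1\pm\iota$, and suppose $\nu\cdot s_i>0$. The vertex $-e^{\iota\psi_i}\nu$ of $Q_{\psi_i}$ makes an angle of at least $3\pi/4$ with $\nu$, and hence more than $\pi/4$ with $s_i$. So $g_i$ is a convex combination of the other three vertices, whose inner products with $\nu$ are $2\cos\psi_i$ and $\pm2\sin\psi_i$. Therefore $\nu\cdot\dot x_i\le2\delta+\sqrt2\gamma$. Now apply Lemma~\ref{maxp} to $\xi_i=\nu\cdot x_i$ and maximize over $\nu$.
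\end{IEEEproof}

The lower bounds use the following graph $G_n$. For each integer \emph{label} $y=6,\dots,N$ there are two agents, and agents with consecutive labels are adjacent. The two agents with label $6$ are also adjacent to each other and to a single informed agent, which has label $4$. This accounts for $2N-9$ agents. When $n$ is even, we add one agent with label $N+1$. The graph is minimally rigid and its degrees are at most four.

A \emph{profile} with \emph{knot set} $Y\subset\{7,\dots,N-1\}$ is a continuous function $x:[0,\infty)\to\mathbb{C}$ that vanishes at $0$, is affine between consecutive points of $Y\cup\{0\}$, and is constant after $\max Y$. It defines a state by giving each agent the value at its label. The consensus error of this state is
\begin{equation}\label{second}
s(y)=2\,[\,2x(y)-x(y-1)-x(y+1)\,],\qquad y\in Y,
\end{equation}
and is zero at all other labels. At labels $4$ and $6$, this follows from $4+2(4-6)=0$ and $(6-4)+2(6-7)=0$. We call $Y$ \emph{$d$-separated} if distinct points of $Y\cup\{0\}$ are at least $d$ apart.

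We will construct solutions of the time-reversed system
\begin{equation}\label{rev}
\dot x_i\in U_{\psi_i}(s_i).
\end{equation}
The next lemma replaces each knot by three knots that all drift in a chosen direction. The two new knots make one component of the consensus error at the old knot very large. A slight tilt of the axes then controls the sign of the other component.

\begin{lemma}\label{split}
Let $0<\epsilon\le0.1$, $A>0$, $\tau\in[A/16,A/4]$, and $\phi\in\mathbb{R}$. Let $\ell\ge1$ and $K\ge100/\epsilon^2$ be integers. Let $x^0$ be a profile with $|x^0|\le2A$ and a $K\ell$-separated knot set $Y$, and suppose
\[
Y':=Y+\{-\ell,0,\ell\}\subset\{7,\dots,N-1\}.
\]
Choose any $\eta_y\in\{\pm1,\pm\iota\}$ for each $y\in Y$. Then, for some piecewise constant angles with $|\psi_i-\phi|\le\epsilon$, a solution of (\ref{rev}) leads in time $\tau$ from $x^0$ to a profile $x^1$ with knot set $Y'$. Moreover, for every $y\in Y$ and $y'\in\{y-\ell,y,y+\ell\}$,
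\begin{equation}\label{move}
\big|x^1(y')-x^0(y)-\tau e^{\iota\phi}\eta_y(1\pm\iota)\big|\le2\epsilon A
\end{equation}
for one of the two signs.
\end{lemma}
\begin{IEEEproof}
After a rotation, we may take $\phi=0$. For each $y\in Y$, pick a vertex $\sigma_y$ of $Q_0$ that lies in $U_0(s(y))$ at time $0$. We describe and verify the construction near a knot with $\eta_y=-\iota$ and $\re\sigma_y=1$. Every other knot is reduced to this case by a symmetry of $Q_0$. Such a symmetry only permutes or negates the two components, and possibly negates the angles.

\emph{Construction.} Prescribe
\[
g(y)=\begin{cases}\sigma_y,&0\le t<\epsilon\tau\ \ \text{(phase 1)},\\
e^{\iota\epsilon}(1-\iota),&\epsilon\tau\le t\le\tau\ \ \text{(phase 2)},\end{cases}
\]
and $\re g(y\pm\ell)=-1$ in both phases. The values $\im g(y\pm\ell)$ are not prescribed. Once this is done at all knots, set $g(0)=0$. Extend each component of $g$ linearly between the points where that component is prescribed, and as a constant after the last one. Let $\dot x=g$. Then $x$ is a profile with knot set $Y'$ at all times, and $\dot s=Mg$.

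The only prescribed value outside $[-1,1]$ near $y$ is
\[
\re g(y)=\cos\epsilon+\sin\epsilon\le1+\epsilon
\]
in phase 2, and the same component is prescribed at $y\pm\ell$. Consequently, $g\in Q_0$ everywhere in phase 1, and outside the intervals $(y-\ell,y+\ell)$, $y\in Y$, in phase 2. Also, $|g|\le2$ and $|x|\le3A$. On each of $[y-K\ell/2,y]$ and $[y,y+K\ell/2]$, the functions $\im x$ and $\im g$ are affine, and $|\im g|\le1$.

We now check that $g\in U_\psi(s)$ at every label, for a suitable angle $\psi$.

\emph{The labels $y\pm\ell$.} Here $\im s=0$. Since $\re g$ equals $-1$ at these labels and is at least $-1$ at the adjacent ones, $\re s$ is nonincreasing from its initial value $0$. Hence $g\in U_0(s)$.

\emph{The label $y$.} In phase 1, each component of $g$ has a global extremum at $y$. Each component of $\dot s(y)$ is therefore zero or has the sign of the corresponding component of $\sigma_y$. So $\sigma_y\in U_0(s(y))$ persists. In both phases, (\ref{second}) gives $\re\dot s(y)\ge8/\ell$. Thus, in phase 2,
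\[
\re s(y)\ge\frac{8\epsilon\tau}{\ell}\ge\frac{\epsilon A}{2\ell}.
\]
The two slopes of $\im x$ at $y$ are at most $12A/(K\ell)$ in modulus, so
\[
|\im s(y)|\le\frac{48A}{K\ell}\le\epsilon\,\re s(y).
\]
It follows that $|\arg s(y)|<\epsilon$. Then $e^{-\iota\epsilon}s(y)$ lies in the fourth quadrant, and $g(y)\in U_\epsilon(s(y))$.

\emph{Labels outside $Y'$.} Here $s=0$, so the angle $0$ works whenever $g\in Q_0$. In the remaining case we are in phase 2, the label lies in $(y-\ell,y+\ell)$, and $\re g>1$. Between $y$ and $y\pm\ell$, the real part of $g$ drops by at least $2$, while the imaginary part changes by at most $4/K$. Hence $g=g(y)-a(1+\iota b)$ with $0\le a\le\epsilon$ and $|b|\le2/K\le\tan\epsilon$. The components of $e^{-\iota\epsilon}g$ are
\[
1-a(\cos\epsilon+b\sin\epsilon),\qquad -1+a(\sin\epsilon-b\cos\epsilon).
\]
Both lie in $[-1,1]$, so $g\in Q_\epsilon=U_\epsilon(0)$.

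\emph{Displacement.} In phase 2, $g(y)$ is within $\sqrt2\epsilon$ of $1-\iota$, and $g(y\pm\ell)$ is within $1-\cos\epsilon+\sin\epsilon+4/K\le\sqrt2\epsilon$ of $-1-\iota$. In phase 1, these distances are at most $2\sqrt2$. Finally, $|x^0(y\pm\ell)-x^0(y)|\le4A/K$. The left side of (\ref{move}) is thus at most $3\sqrt2\epsilon\tau+4A/K\le2\epsilon A$.
\end{IEEEproof}

We can now solve the misalignment problem.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for all $n\ge3$ and $0<\delta\le\pi/4$, with $\Lambda=\ln n/\ln(1/\delta)$,
\begin{align*}
c\,e^{c\delta\Lambda}&\le P(n,\delta)\le4\,e^{16\delta\Lambda},\\
c\,(1+\Lambda)e^{c\delta\Lambda}&\le T(n,\delta)\le12\,(1+\Lambda)e^{16\delta\Lambda}.
\end{align*}
The upper bounds also hold for measurable angles. The lower bounds hold on the minimally rigid graph $G_n$ with its single informed agent.
\end{theorem}
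\begin{IEEEproof}
Throughout, $\gamma=0$.

\emph{Upper bounds.} Let $D_k=\sqrt2(1+2\delta)^k$, $t_0=0$, and $t_{k+1}=t_k+D_k$. By Lemma~\ref{basic}(d) and induction, $\max_i\|x_i(t)\|_1\le D_k$ for $t\le t_k$.

Write $W_k=W(x(t_k))$, and let $x'$ be the solution with zero angles and $x'(t_k)=x(t_k)$. Lemma~\ref{basic}(c) gives $x'(t_{k+1})=0$. Parts (b) and (a) then yield
\[
W_{k+1}\le\delta\int_{t_k}^{t_{k+1}}\sum_i(|s_i|+|s_i'|)\,dt\le\delta\,(2W_k-W_{k+1}).
\]
Therefore
\begin{equation}\label{contract}
W_{k+1}\le\frac{2\delta}{1+\delta}\,W_k\le\sqrt\delta\,W_k .
\end{equation}
Since $W_0\le n^2$, the choice $k=\lceil8\Lambda\rceil$ gives $2nW_k\le2/n\le1$. By (\ref{energy}) and Lemma~\ref{basic}(a), all errors are at most $1$ after time $t_k$ and vanish by time $t_k+1$. Hence $P\le D_k$ and $T\le1+kD_{k-1}$. The stated bounds follow from $k-1\le8\Lambda$ and $\sqrt2(1+\pi/2)<4$.

\emph{One backward cycle.} Set $\epsilon=\delta/240$ and $K=\lceil100/\epsilon^2\rceil$. Consider a profile with $\|x\|_1\le A$ everywhere. We claim that two applications of Lemma~\ref{split}, of total duration $5A/16$ and with all angles in $[-\delta,\delta]$, lead to a profile with
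\begin{equation}\label{gain}
\|x\|_1\le(1-\delta/40)A .
\end{equation}
By convexity, it suffices to follow the values at the knots.

The first application uses $\phi=0$ and $\tau=A/4$. At each knot, $\eta_y$ is chosen opposite to the larger component of $x(y)$. For instance, if $x(y)=a+\iota b$ with $a\ge|b|$, then $\eta_y=-1$, and the nominal new values in (\ref{move}) are $(a-\tau)+\iota(b\pm\tau)$. Their $1$-norm is at most $a+|b|$ if $a\ge\tau$, and at most $2\tau$ otherwise. Since $|b|\le A/2$, they lie in the octagon
\[
\mathcal{O}=\{z:\|z\|_1\le A,\ \|z\|_\infty\le3A/4\}.
\]
So every new knot value is within $2\epsilon A$ of a point $z\in\mathcal{O}$.

The second application uses $\phi=\delta/2$ and $\tau=A/16$. If $z$ is in the closed first quadrant, choose $\eta_y=-1$. For the other quadrants, rotate this rule by multiples of $\pi/2$. In the first quadrant, the points $z'=z-\tau e^{\iota\phi}(1\pm\iota)$ satisfy
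\[
(1+\iota)\cdot z'\le A-2\tau\sin\phi .
\]
For the other three vertices $\nu$ of $Q_0$, they satisfy $\nu\cdot z'\le3A/4+2\tau=7A/8$. Therefore
\[
\|z'\|_1\le\big(1-\tfrac18\sin\tfrac\delta2\big)A\le(1-\delta/20)A .
\]
The two errors in (\ref{move}) add at most $4\sqrt2\epsilon A\le\delta A/40$ to the $1$-norm. This proves (\ref{gain}).

\emph{Lower bounds.} Let $m$ be the largest positive integer with $4K^{2m}\le n$, or $m=0$ if there is none. Since $K\le6\cdot10^6\delta^{-2}\le\delta^{-67}$, we have $m\ge\Lambda/134-2$. It is therefore enough to prove
\begin{equation}\label{low}
P\ge e^{m\delta/40},\qquad T\ge\tfrac5{16}(m+1)e^{m\delta/80}.
\end{equation}
For $m=0$, this follows from $|\dot x_i|\le\sqrt2$.

For $m\ge1$, let $A_j=(1-\delta/40)^{j-m}$. Start (\ref{rev}) from the profile with the single knot $K^{2m}$ and the value $A_0$ there. Perform $m$ cycles with $A=A_0,\dots,A_{m-1}$, using $\ell=K^{2m-1},\dots,K,1$ in the successive applications of Lemma~\ref{split}. Each application produces an $\ell$-separated knot set, as the next one requires. All knots lie between $K^{2m}/2$ and $3K^{2m}/2$, and hence in $\{7,\dots,N-1\}$. The final profile satisfies $|x|\le A_m=1$.

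Reversing time gives a solution of (\ref{incl}) with $\max_i|x_i(0)|\le1$. It reaches the error $A_0\ge e^{m\delta/40}$ at time
\[
t^*=\frac5{16}\sum_{j=0}^{m-1}A_j\ge\frac{5m}{16}\,e^{m\delta/80},
\]
where we used the inequality of arithmetic and geometric means. It cannot vanish before $t^*+A_0/\sqrt2$. Finally, approximate the angles in $L^1$ by smooth ones with values in $[-\delta,\delta]$. By Lemma~\ref{basic}(b), the corresponding states at time $t^*$ converge to $x(t^*)$. This proves (\ref{low}).
\end{IEEEproof}

The theorem gives two different requirements on the accuracy of the axes.

\begin{corollary}\label{thresh}
Let $\delta_n\in(0,\pi/4]$ for $n\ge3$.
\begin{enumerate}
\item[(i)] $P(n,\delta_n)$ is bounded if and only if $\delta_n=O(\ln\ln n/\ln n)$.
\item[(ii)] $T(n,\delta_n)$ is bounded if and only if there is $a>0$ with $\delta_n\le n^{-a}$ for all $n$.
\end{enumerate}
\end{corollary}
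\begin{IEEEproof}
By Theorem~\ref{main}, $T$ is bounded exactly when $\Lambda$ is, which is (ii). Likewise, $P$ is bounded exactly when $\delta\Lambda$ is. The quantity $\delta\Lambda$ increases with $\delta$, and for $\delta=B\ln\ln n/\ln n$ it tends to $B$. This gives (i).
\end{IEEEproof}

\begin{remark}
The construction does not rely on rapid oscillation of the axes. Before smoothing, each angle switches at most twice per application of Lemma~\ref{split}, and each application lasts at least $r/(16\alpha)$ in physical time. The peak is also widespread. At time $t^*$, it is shared by all agents with label at least $K^{2m}$, who form more than half of the formation.
\end{remark}

\begin{remark}
Corollary~\ref{thresh}(ii) remains true if the supremum also ranges over time-varying $v_0$, with $\gamma<1$ fixed. Necessity is inherited from the constant case. For sufficiency, take $t_{k+1}=t_k+D_k/(1-\gamma)$ and
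\[
D_{k+1}=\Big(1+\frac{2\delta+\sqrt2\gamma}{1-\gamma}\Big)D_k .
\]
The argument for (\ref{contract}) gives $W_{k+1}\le2\delta W_k/(1-\gamma)$. When $\delta\le n^{-a}$ and $n$ is large, a bounded number of steps makes $2nW_k\le1$. Lemma~\ref{basic}(a) completes the proof and also covers the finitely many remaining $n$.
\end{remark}

\section{Flocking Control in Body Frames}

The angles in Theorem~\ref{main} were chosen adversarially. We now let the controller generate them. As in \cite{KLQ}, the heading loop in (\ref{ctrl}) enforces
\begin{equation}\label{head}
\theta_i=\arg u_i+\tilde\theta_i(0)e^{-c_it}\pmod{2\pi}.
\end{equation}
Substituting (\ref{head}) and $\psi_i=\theta_i$ into the kinematics and (\ref{obs}) gives a system in $(p,\hat v)$ whose right side is measurable and locally bounded. By a \emph{closed-loop solution} we mean a maximal Filippov solution of this system. Such solutions exist and satisfy $|\dot p_i|\le|u_i|$ and $|\dot{\hat v}_i|\le\sqrt2\alpha$.

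For $k\ge1$, take the complete binary tree with levels $0,\dots,2k$. Replace each node by two agents, and each edge by the four edges between the corresponding pairs. Join the two agents of level $0$ to each other and to one additional informed agent. The resulting graph $H_k$ is minimally rigid, has degrees at most six, and has $n=4^{k+1}-1$ nodes.

\begin{theorem}\label{closed}
For each $\vartheta\in(0,\pi/8]$, there is $\beta>0$ with the following property. Consider any $H_k$, any desired configuration $p^*$, any positive gains, and $v_0\equiv0$. For all sufficiently small $r>0$, there are initial estimates with $|\hat v_i(0)|=r$ such that every closed-loop solution with $p(0)=p^*$ and $\tilde\theta_i(0)=\vartheta$ for all $i$ satisfies
\[
\sup_t\,\max_i|\hat v_i(t)|\ge n^\beta r .
\]
\end{theorem}
\begin{IEEEproof}
We use the units of (\ref{incl}) and let $r\to0$ with $k$, $p^*$, and the gains fixed. A bounded interval of normalized time has physical length $O(r)$, and $\hat v=O(r)$ on it. The formation term in (\ref{ctrl}) is smooth and vanishes at $p^*$. Gronwall's inequality therefore shows that solutions exist on this interval and that $p-p^*=O(r^2)$. Hence $u_i=\hat v_i+O(r^2)$, and (\ref{head}) gives
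\begin{equation}\label{follow}
\theta_i=\arg x_i+\vartheta+O(r)\quad\text{whenever }|x_i|\ge1/2 .
\end{equation}
All estimates in this proof are uniform over closed-loop solutions.

We next define a nominal motion. Choose $q\in(0,\pi)$ with $3\tan(q/2)=\tan(\vartheta/2)$, and put
\[
\lambda=6-4e^{\iota q}-2e^{-\iota q}=6(1-\cos q)-2\iota\sin q .
\]
Then $\arg(-\lambda)=\pi/2+\vartheta/2$. Let $\zeta$ solve
\begin{equation}\label{spiral}
\dot\zeta=(1+\iota)e^{\iota\vartheta}\zeta/|\zeta|,\qquad\zeta(0)=1 .
\end{equation}
Its modulus is $R(t)=1+(\cos\vartheta-\sin\vartheta)t$, and $\dot R\ge1/2$. For an agent $i$ of level $l$, set $\xi_i=e^{\iota lq}\zeta$ and $x_i(0)=\xi_i(0)$. The informed agent starts at $1$. An agent of level $l\in\{1,\dots,2k-1\}$ has two neighbors of level $l-1$ and four of level $l+1$, so
\[
\sum_{j\in\mathcal{N}_i}(\xi_i-\xi_j)=\lambda\xi_i .
\]

Fix $\kappa>0$, depending only on $\vartheta$, such that
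\[
\arcsin(6\kappa)+\arcsin(72\kappa/|\lambda|)\le\vartheta/4 .
\]
Define $t_m$ by $R(t_m)=(1+\kappa)^m$. We claim that, for $m=0,\dots,k$, every agent of level $m,\dots,2k-m$ satisfies $x_i-\xi_i\to0$ uniformly on $[0,t_m]$.

The claim is trivial for $m=0$. Suppose it holds for some $m<k$. Both $x_i$ and $\xi_i$ have speed at most $\sqrt2$, and $t_{m+1}-t_m\le2\kappa R(t_m)$. Since $4\sqrt2<6$, for small $r$ we have
\[
|x_i-\xi_i|\le6\kappa R(t)\quad\text{on }[0,t_{m+1}]
\]
at levels $m,\dots,2k-m$. An agent of level $m+1,\dots,2k-m-1$ has all its neighbors at these levels. It therefore satisfies $|x_i|\ge1/2$ and $|s_i-\lambda\xi_i|\le72\kappa R(t)$. By (\ref{follow}) and the choice of $\kappa$,
\[
\Big|\arg(-e^{-\iota\theta_i}s_i)-\Big(\frac\pi2-\frac\vartheta2\Big)\Big|\le\frac\vartheta4+O(r).
\]
For small $r$, the vector $-e^{-\iota\theta_i}s_i$ thus lies in the open first quadrant, where the signum is constant. Hence
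\[
\dot x_i=(1+\iota)e^{\iota\theta_i}=(1+\iota)e^{\iota\vartheta}x_i/|x_i|+O(r)
\]
on $[0,t_{m+1}]$. The function $\xi_i$ solves the differential equation in (\ref{spiral}), whose right side is Lipschitz on $\{|z|\ge1/2\}$. Gronwall's inequality proves the claim for $m+1$.

At level $k$, we obtain $|x_i(t_k)|\to(1+\kappa)^k$. Since $n<16^k$, this limit exceeds $n^\beta$ for $\beta=\ln(1+\kappa)/\ln16$.
\end{IEEEproof}

\begin{remark}
In Theorem~\ref{closed}, the shape is initially exact, and the heading and estimation errors can be arbitrarily small. The headings themselves are not nearly aligned, since they follow the directions of the initial estimates. The peak reaches the vehicles, because $v_i=|\hat v_i|\cos\vartheta+O(r^2)$ during the transient. None of this contradicts stability for a fixed $n$. It shows that no choice of gains bounds the amplification uniformly in $n$.
\end{remark}

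\begin{remark}
For constant $v_0$, peaking is removed by using the direction-preserving signum $s_i/|s_i|$, which commutes with rotations \cite{Wei,Aldana}. Indeed, Lemma~\ref{maxp} applied to $\nu\cdot x_i$ for every unit vector $\nu$ then gives $|x_i(t)|\le\max_j|x_j(0)|$, in line with the invariance result of \cite{Wei}.
\end{remark}

\section{Conclusion}

The componentwise signum observer converges in arbitrary local frames, but its size-independent transient depends on the agents sharing their axes. For a constant flocking velocity and time-varying misalignment of size $\delta$, we found the worst-case peak and settling time up to absolute constants in the prefactor and the exponent. We also showed that the body-frame flocking controller can generate polynomial peaking by itself when the commanded velocity is zero. The constants in our lower bounds are small, so these are statements about scaling and not numerical predictions for small teams. The exact constant in the exponent, the sharp order of the peak for a time-varying velocity, and the worst case for constant angles remain open.

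\end{document}
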